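\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\toP}{\overset{\IP}{\to}}
\newcommand{\toD}{\overset{\mathcal D}{\to}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Nonparametric inference for event counting and link-based dynamic networks under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-varying coefficients of the Cox-type network model of Krei\ss, Mammen and Polonik are estimated at a prescribed time, without exchangeability and without conditions on the dependence between pairs or over time. The estimator is a one-step correction of a local likelihood estimator, with a kernel that is generated sequentially from the data. It is asymptotically normal at the usual rate, and it satisfies a Berry--Esseen bound of the classical order up to one logarithm. If the information in the network is locally stable, it has the same variance as the local maximum likelihood estimator, and its bias does not depend on the design. The smoothing window is random. We prove that this is unavoidable, and we determine the exact order of the required window length.
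\end{abstract}

\section{Introduction}

This paper concerns networks in which pairs of actors generate events in continuous time. An event may be a message, a trip between two stations, or the creation or removal of a link. Its intensity depends on observed covariates through a parameter function $\theta_0$, and we want a confidence region for the value of $\theta_0$ at a given time $t_0$.

Krei\ss, Mammen and Polonik \cite{KMP} proved that the local maximum likelihood estimator with kernel $K$ and bandwidth $h$ satisfies
\begin{equation}\label{eq:KMP}
\sqrt{l_nh}\,\big(\hat\theta_n(t_0)-\theta_0(t_0)-h^2b_n\big)\toD N\big(0,R_K\Sigma^{-1}\big),\qquad R_K:=\int K^2 .
\end{equation}
Here $l_n$ is the expected number of active pairs and $\Sigma$ is the information per pair. The bias $b_n$ involves time derivatives of the covariate distribution, and a random term caused by changes in the set of active pairs. The result rests on exchangeability and on two asymptotic uncorrelatedness conditions, called (A1), (A6) and (A7) there. Together they force the normalized information near $t_0$ to converge to a constant matrix.

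These conditions exclude a shock that hits all pairs at once, a hub that determines the covariates of most pairs, and an operator who closes part of the network in reaction to the current traffic. We show that the three conditions can be dropped, provided the estimator is changed, and that a change is necessary.

\subsection{Literature Review and Related Work}

Counting process models for interactions go back to Butts \cite{Butts} and Perry and Wolfe \cite{PW}. After \cite{KMP}, specification tests for the model were developed in \cite{Kreiss,KMP2} under mixing and momentary $m$-dependence on the network. Chen et al.\ \cite{Chen} add time-varying degree parameters and obtain normal limits. In all of these central limit theorems the normalized information is asymptotically deterministic.

Estimation without such stability has been studied in other models. Spokoiny \cite{Spok} gives risk bounds for local linear drift estimators of diffusions that need not be ergodic. Lai and Siegmund \cite{LS} restore normality in autoregression by stopping at a prescribed amount of information, and Galtchouk and Pergamenshchikov \cite{GP} apply this device to kernel estimators. For adaptively collected data, variance-stabilizing weights are used in \cite{LvdL,Hadad}, and predictable corrections of a preliminary estimator in \cite{Desh}. Recent work treats general functionals under known sampling policies \cite{Leiner} and efficiency under directional stability \cite{Shen}.

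We use the stopping idea and the variance-stabilizing weights. We also use the Newton step with the inverse instantaneous information, which is familiar from survival analysis \cite{MSS}. These tools alone do not give \eqref{eq:KMP}. A kernel that is reweighted or stopped according to the information no longer has first moment zero. The slope of $\theta_0$ then causes a bias of order $h$, and the rate $l_n^{-2/5}$ is lost. A local linear fit \cite{CS} removes this bias, but its weights depend on the future of the network.

\subsection{Our Work}

We construct a nonnegative predictable kernel that has first moment exactly zero and, at the same time, gives the score a deterministic variance. To the right of $t_0$ the kernel is run on a clock that measures the information about the \emph{slope} of $\theta_0$. To our knowledge this time change is new. It leads to three results.

\begin{enumerate}
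\item The resulting estimator is asymptotically normal at every interior $t_0$ and for all bandwidths admitted in \cite{KMP}. The assumptions on the network concern only the distribution of two sums at one time point. In stable networks the variance is the one in \eqref{eq:KMP}, and the design-dependent and random parts of the bias disappear (Theorem~\ref{thm:main}).
\item If the information stays of order $l_n$, the error of the normal approximation over convex sets is $O(\log(l_nh)/\sqrt{l_nh})$, uniformly over all dependence structures (Theorem~\ref{thm:BE}).
\item If the information can drop by an unknown factor $\delta$, our window extends to about $t_0+\delta^{-1/3}h$. Asymptotically exact confidence intervals of length $O_P((l_nh)^{-1/2})$ exist if and only if a window of this order is allowed (Theorem~\ref{thm:window}). In particular, no procedure with a deterministic window of length $O(h)$ provides them.
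\end{enumerate}

Section~\ref{sec:model} contains the model, the estimator and the results. The proofs are given in Sections~\ref{sec:proof1}--\ref{sec:proof3}.

\section{Dynamic network models under arbitrary dependence}\label{sec:model}

\subsection{The model}

Let $e$ run through the directed or undirected pairs among $n$ actors. We mostly suppress the index $n$. The processes $N_e$ form a multivariate counting process on $[0,T]$, so that no two of them jump together. The filtration $(\mathcal F_s)$ satisfies the usual conditions. As in \cite{KMP}, the intensities are
\[
\lambda_e(s)=C_e(s)\exp\big(\theta_0(s)^TX_e(s)\big).
\]
The activity indicators $C_e\in\{0,1\}$ and the covariates $X_e\in\IR^q$ are observed and predictable, and they have bounded paths. The function $\theta_0$ is deterministic and bounded. Events of inactive pairs are discarded. We write $dM_e=dN_e-\lambda_e\,ds$. Link-based networks are covered by applying the model separately to link formation and link deletion, see Section 2.5 of \cite{KMP}.

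Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the order of symmetric matrices. For a fixed $\rho>0$ put
\[
J(s):=\sum_e\lambda_e(s)X_e(s)X_e(s)^T,\qquad
\Gamma(s):=\sum_e\lambda_e(s)|X_e(s)|^2\exp(\rho|X_e(s)|).
\]
Thus $J(s)$ is the instantaneous information, and $\Gamma(s)$ is an envelope for it.

The target is $A\theta_0(t_0)$, where $t_0\in(0,T)$ and $A$ is a fixed $k\times q$ matrix of rank $k$. The choice $A=I$ gives the whole parameter. Time $s$ and rescaled time $u$ are always related by $s=t_0+uh$, and we write functions of time with either argument.

\subsection{Estimation with a sequential kernel}\label{sec:est}

Let $K$ be a probability density on $[-1,1]$ with mean zero, and put $\kappa:=\int_0^1uK(u)\,du=\int_{-1}^0|u|K(u)\,du$.

\emph{Step 1: pilot.} Let $\check\theta(u)=\beta_0+\beta_1u$ be the affine function that maximizes
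\[
\sum_e\int_{t_0-2h}^{t_0-h}\Big\{(\beta_0+\beta_1u)^TX_e\,dN_e-C_e\exp\big((\beta_0+\beta_1u)^TX_e\big)\,ds\Big\}.
\]
Define $\check\lambda_e$ and $\check J$ like $\lambda_e$ and $J$, with $\check\theta$ in place of $\theta_0$. Put
\[
S:=\int_{-2}^{-1}\check J(u)\,du,\qquad V_0:=AS^{-1}A^T,\qquad V(u):=A\check J(u)^{-1}A^T .
\]

\emph{Step 2: relative information.} Let $r(u)$ be the largest number with $r(u)V(u)\preceq V_0$. Put $r(u):=0$ if $\check J(u)$ is singular. For $k=1$ and regular $\check J(u)$ we simply have $r(u)=V_0/V(u)$.

\emph{Step 3: kernel.} To the left of $t_0$ let
\[
w(u):=K(u)\sqrt{r(u)}\quad(-1<u\le0),\qquad m:=\frac1\kappa\int_{-1}^0|u|w(u)\,du .
\]
To the right of $t_0$ we use the clock
\begin{equation}\label{eq:clock}
v(u):=\Big(\frac{3}{m^2}\int_0^ux^2r(x)\,dx\Big)^{1/3},\qquad\tau:=\inf\{u>0:v(u)=1\},
\end{equation}
and we set
\[
w(u):=K(v(u))\,\frac{u\,r(u)}{m\,v(u)}\qquad(0<u\le\tau,\ v(u)>0).
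\]
Elsewhere $w:=0$. Every integrand with a factor $w$ is taken to be zero where $w=0$. The process $w$ is predictable, and $w=K$ if $r\equiv1$. Write
\[
\bar w:=\int w\,du,\qquad\hat\mu:=\frac1{\bar w}\int u^2w\,du,\qquad
\Delta:=\int w^2\Big(\frac{V_0}{r}-V\Big)du\succeq0 .
\]

\emph{Step 4: estimator.} Let $\zeta\sim N(0,I_k)$ be independent of $\mathcal F_T$. The estimator and its variance estimator are
\begin{align}
\hat\vartheta_n&:=\frac1{\bar w}\bigg\{\int wA\check\theta\,du+\frac1h\sum_e\int wA\check J^{-1}X_e\,(dN_e-\check\lambda_e\,ds)+\frac{\Delta^{1/2}\zeta}{\sqrt h}\bigg\},\label{eq:est}\\
\hat\Omega_n&:=\frac{R_K}{h\bar w^2}\,V_0 .\nonumber
\end{align}
For a scalar target we have $\Delta=0$, so the estimator is not randomized. For $k>1$ the last term in \eqref{eq:est} equalizes the variance across directions.

We say that the construction \emph{fails} if the pilot does not exist uniquely, $S$ is singular, $m=0$, or $v$ does not reach $1$ by time $T$. In that case $w$ is set to zero from the time of failure on, and $\hat\vartheta_n$ and $\hat\Omega_n$ are defined arbitrarily.

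The reason for the choice \eqref{eq:clock} is that, for every path of $r$ without failure,
\begin{equation}\label{eq:ident}
\int u\,w\,du=0,\qquad\int\frac{w^2}{r}\,du=R_K-\int_{-1}^0K^2\,\Ind(r=0)\,du .
\end{equation}
The first identity removes the bias of order $h$. The second fixes the variance.

\subsection{Assumptions}\label{sec:ass}

Let $\mathcal U$ be a fixed open interval containing $t_0$. Let $l_n$ be a deterministic sequence, which need not be known, and write $\nu:=l_nh$ for the effective sample size.

\textbf{(B1) Kernel and Bandwidth}\\
\emph{$K$ is a bounded probability density on $[-1,1]$ with mean zero. Moreover $h\to0$, $l_nh\to\infty$ and $l_nh^5=O(1)$.}

These are the conditions (A2) of \cite{KMP}.

\textbf{(B2) Smoothness of Parameter}\\
\emph{On $\mathcal U$, the function $\theta_0$ has a derivative that is Lipschitz with constant $L$.}

The function $\theta_0$ may depend on $n$, as long as $L$ does not.

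\textbf{(B3) Moment Condition}\\
\emph{The family $\{\Gamma(s)/l_n:\ s\in\mathcal U,\ n\ge2\}$ is uniformly integrable.}

\textbf{(B4) Identifiability}\\
\emph{$\displaystyle\lim_{R\to\infty}\limsup_{n\to\infty}\,\sup_{s\in\mathcal U}\IP\big(\lambda_{\min}(J(s))<l_n/R\big)=0$.}

Conditions (B3) and (B4) say that the information at a single time is of order $l_n$. They require no law of large numbers, and they do not restrict the joint distribution at two different times. Suppose, for instance, that covariates and parameters are uniformly bounded, that at most $Rl_n$ pairs are active, and that $\sum_eC_eX_eX_e^T\succeq(l_n/R)I$. Then both conditions hold, whatever predictable rule selects the active pairs and their covariates.

For the comparison with \eqref{eq:KMP}, we call the network \emph{stable at $t_0$} if
\begin{equation}\label{eq:stable}
l_n^{-1}\big(J(t_0+uh)-J(t_0)\big)\toP0\qquad\text{for every }u\in[-2,2].
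\end{equation}
Consider the setting of \cite{KMP}, and suppose that the limits in (A6) and (A7) there hold uniformly for $u=v\in[-2,2]$, without integration against the kernel. Expanding the sums over pairs gives $\IE J(u)/l_n\to\Sigma$ and $\IE J(u)^2/l_n^2\to\Sigma^2$. Hence $J(u)/l_n\to\Sigma$ in mean square, which yields \eqref{eq:stable} and (B4) on this window. In addition, the number of active pairs divided by $l_n$ is bounded in mean square, and by (A4) the summands of $\Gamma$ are uniformly integrable given activity when $\rho$ is small. This yields (B3) on the same window. The integrated form of (A6) is slightly weaker than this pointwise form. It is covered by Proposition~\ref{prop:MLE}.

\subsection{The main asymptotic results}

Define the smoothing bias and the studentized error by
\[
\hat b_n:=\frac1{\bar w}\int w(u)A\big(\theta_0(t_0+uh)-\theta_0(t_0)\big)du,\qquad
Z_n:=\hat\Omega_n^{-1/2}\big(\hat\vartheta_n-A\theta_0(t_0)-\hat b_n\big).
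\]

\begin{theorem}\label{thm:main}
Assume (B1)--(B4).
\begin{enumerate}
\item[(a)] The probability of failure tends to zero. The quantities $\tau$, $\hat\mu$, $\nu\hat\Omega_n$ and $(\nu\hat\Omega_n)^{-1}$ are $O_P(1)$, and
\[
Z_n\toD N(0,I_k).
\]
\item[(b)] With probability tending to one, $|\hat b_n|\le\frac12L\|A\|h^2\hat\mu$. If $\theta_0$ does not depend on $n$ and is twice differentiable at $t_0$, then $\hat b_n$ can be replaced by $\frac12h^2\hat\mu A\theta_0''(t_0)$ in the definition of $Z_n$.
\item[(c)] If the network is stable at $t_0$, then
\[
\tau\toP1,\qquad\hat\mu\toP\int u^2K(u)\,du,\qquad
\nu\hat\Omega_n-R_KA\big(J(t_0)/l_n\big)^{-1}A^T\toP0,
\]
and the term of \eqref{eq:est} that contains $\zeta$ is $o_P(\nu^{-1/2})$. In this case the whole theorem needs (B3) and (B4) only on $[t_0-2h,t_0+2h]$.
\end{enumerate}
\end{theorem}

Take $A=I$, a fixed twice differentiable $\theta_0$, and a stable network with $J(t_0)/l_n\toP\Sigma$. Then the theorem reads
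\[
\sqrt{l_nh}\,\Big(\hat\vartheta_n-\theta_0(t_0)-\frac{h^2}2\theta_0''(t_0)\int u^2K(u)\,du\Big)\toD N\big(0,R_K\Sigma^{-1}\big).
\]
So the protection against dependence costs no variance compared with \eqref{eq:KMP}. Without stability, Lemma~\ref{lem:kernel} gives $\hat\Omega_n\le R_Kh^{-1}\sup_{-1\le u\le\tau}V(u)$ for a scalar target. This is the variance of a stable network at the lowest information level met in the window.

For $k=1$, let $z$ be the $(1-\alpha/2)$-quantile of $N(0,1)$. The interval
\[
\hat\vartheta_n\pm\big(z\,\hat\Omega_n^{1/2}+\tfrac12L\|A\|h^2\hat\mu\big)
\]
has asymptotic coverage at least $1-\alpha$. Its length is $O_P(l_n^{-2/5})$ for $h=l_n^{-1/5}$. If $l_nh^5\to0$, or if $\theta_0$ is affine, the second summand can be omitted and the coverage tends to $1-\alpha$.

The next result is a finite sample version of part (a). Let $\Phi$ be the standard normal law on $\IR^k$.

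\begin{theorem}\label{thm:BE}
Assume (B1), (B2) and $\nu\ge2$. Let $R\ge1$, and suppose that $[t_0-2h,t_0+2R^{4/3}h]\subset\mathcal U$. Suppose that, with probability at least $1-\pi$,
\begin{equation}\label{eq:good}
J(s)\succeq(l_n/R)I\quad\text{and}\quad\Gamma(s)\le Rl_n
\end{equation}
for all $s$ in this interval. Then
\[
\sup_{E\subset\IR^k\ \mathrm{convex}}\big|\IP(Z_n\in E)-\Phi(E)\big|\le\pi+C\,\frac{\log\nu}{\sqrt\nu},
\]
where $C$ depends only on $R$, $K$, $q$, $\rho$, $L$ and $\sup_nl_nh^5$.
\end{theorem}

We also record what holds for the estimator of \cite{KMP} itself. It is the maximizer $\hat\theta_n(t_0)$ of
\[
\theta\mapsto\sum_e\int K(u)\big\{\theta^TX_e\,dN_e-C_e\exp(\theta^TX_e)\,ds\big\}.
\]
Let $\tilde\theta_n(t_0)$ be the maximizer when $dN_e$ is replaced by $\lambda_e\,ds$.

\begin{proposition}\label{prop:MLE}
Assume (B1), let $\theta_0$ be fixed and continuous at $t_0$, and let $\int K\Gamma\,du=O_P(l_n)$. Suppose that there are $\mathcal F_{t_0-h}$-measurable positive definite matrices $\Sigma_n$ with $\Sigma_n^{-1}=O_P(1)$ and
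\[
\int K(u)^i\big(J(u)/l_n-\Sigma_n\big)du\toP0\qquad(i=1,2).
\]
Then $(\nu/R_K)^{1/2}\,\Sigma_n^{1/2}\big(\hat\theta_n(t_0)-\tilde\theta_n(t_0)\big)\toD N(0,I_q)$.
\end{proposition}

Under (A1)--(A7) of \cite{KMP} these hypotheses hold with $\Sigma_n=\Sigma$. This follows from (A4), (A6) and Lemmas 4.4 and 4.6 there, together with \eqref{eq:pert} below. The limit \eqref{eq:KMP} is obtained in \cite{KMP} by inserting an expansion of $\tilde\theta_n(t_0)$.

\subsection{How long the window has to be}

Without stability, the local maximum likelihood estimator does not even keep its bias order. Let $X_e\equiv1$ and $\theta_0(s)=s-t_0$, and let the number $Y$ of active pairs double at $t_0$. Then $\tilde\theta_n(t_0)=\log\big(\int KY\exp(uh)\,du/\int KY\,du\big)$ is of exact order $h$. We now show that no other use of a fixed window gives exact inference either.

Assume (B1), let $l_n$ be an integer not exceeding the number of pairs, and let $l_nh^3\to\infty$. For $\delta\in(0,1]$ let $\mathcal N(\delta)$ be the class of all sequences of networks with the following properties.
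\begin{itemize}
\item We have $q=1$, $X_e\equiv1$ and $\theta_0(t_0+uh)=(a+bu)/\sqrt\nu$ for some fixed $a,b\in\IR$.
\item The pairs are put in uniformly random order at time $0$, and the first $Y(s)$ of them are active. Here $Y$ is predictable and $\delta l_n\le Y\le l_n$.
\end{itemize}
These networks satisfy (B2) with $L=0$, and they satisfy (B3) and (B4).

Fix $d_0>0$ and $\alpha\in(0,1/2)$. A \emph{procedure} reads the data from time $t_0-d_0h$ on, stops at a stopping time, and reports an interval $\mathcal C_n$. It may use $l_n$, $h$ and independent randomization, but it does not know $\delta$. It is \emph{exact} if $\IP(\theta_0(t_0)\in\mathcal C_n)\to1-\alpha$ for every sequence in every class $\mathcal N(\delta)$. Given a nonincreasing function $d:(0,1]\to(0,\infty)$, the procedure has \emph{delay $d$} if, for every $\delta$ and every sequence in $\mathcal N(\delta)$, it stops by time $t_0+d(\delta)h$ with probability tending to one.

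\begin{theorem}\label{thm:window}
\begin{enumerate}
\item[(a)] If $\liminf_{\delta\to0}\delta\,d(\delta)^3>0$, there is an exact procedure with delay $d$ whose interval has length $O_P(\nu^{-1/2})$ for every sequence in every class $\mathcal N(\delta)$.
\item[(b)] If $\liminf_{\delta\to0}\delta\,d(\delta)^3=0$, then every exact procedure with delay $d$ satisfies, in the network with $Y\equiv l_n$ and $\theta_0\equiv0$,
\[
\IP\big(a/\sqrt\nu\in\mathcal C_n\big)\to1-\alpha\qquad\text{for every }a\in\IR .
\]
In particular, the length of $\mathcal C_n$ is not $O_P(\nu^{-1/2})$.
\end{enumerate}
\end{theorem}

Part (b) with constant $d$ applies to all local polynomial likelihood estimators. It also applies to every reweighting, bias correction or bootstrap of them that uses a window of length $O(h)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

The letter $C$ without subscript denotes constants that may change from line to line. We use repeatedly that $|\exp(x)-1|\le|x|\exp|x|$, and that powers of $|X_e|$ are bounded by $C\exp(\rho|X_e|/2)$. In particular, let $J_\theta(s)$ be the information evaluated at a point $\theta$ with $|\theta-\theta_0(s)|\le\rho/2$. Then
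\begin{equation}\label{eq:pert}
\|J_\theta(s)-J(s)\|\le C|\theta-\theta_0(s)|\,\Gamma(s),\qquad\|J_\theta(s)\|\le\Gamma(s).
\end{equation}

We need Rebolledo's theorem in the following form \cite[Theorem II.5.1]{ABGK}. Consider locally square integrable martingales in $\IR^k$ that start at zero. Suppose that their terminal predictable variation tends to $I$ in probability. Suppose also that, for each $\varepsilon>0$, the contribution of jumps larger than $\varepsilon$ to this variation tends to zero in probability. Then the terminal values converge in law to $N(0,I)$.

\begin{lemma}\label{lem:kernel}
Suppose the construction does not fail, and let $u(y):=\inf\{u:v(u)\ge y\}$. Then \eqref{eq:ident} holds, $\bar w^2\ge\inf_{[-1,\tau]}r$, and
\begin{equation}\label{eq:mom}
\int_0^\tau u^iw\,du=m\int_0^1K(y)\,y\,u(y)^{i-1}dy\qquad(i=0,1,2).
\end{equation}
Furthermore, whenever $0<r_-\le r\le r_+$ on an interval $[-1,x]$, we have
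\begin{equation}\label{eq:ratio}
r_-\le m^2\le r_+,\qquad(r_-/r_+)^{1/3}\le v(u)/u\le(r_+/r_-)^{1/3}\quad(0<u\le x).
\end{equation}
\end{lemma}

\begin{proof}
The function $v$ is nondecreasing and absolutely continuous, and $v^2v'=u^2r/m^2$ almost everywhere. On $(0,\tau]$ we therefore have, almost everywhere,
\[
w=mK(v)\frac vu\,v',\qquad\frac{w^2}r=K(v)^2v' .
\]
The substitution $y=v(u)$ gives \eqref{eq:mom} and $\int_0^\tau w^2/r\,du=\int_0^1K^2$. For $i=1$ the right side of \eqref{eq:mom} is $m\kappa=-\int_{-1}^0uw\,du$. On $(-1,0]$ we have $w^2/r=K^2\Ind(r>0)$. This proves \eqref{eq:ident}.

Next, $m$ is an average of $\sqrt r$ over $[-1,0]$, and $m^2(v(u)/u)^3$ is an average of $r$ over $[0,u]$. This gives \eqref{eq:ratio}. With $r_-=\inf_{[-1,\tau]}r$ it also gives $mv/u\ge(mr_-)^{1/3}\ge\sqrt{r_-}$ on $(0,\tau]$. Hence $\bar w\ge\sqrt{r_-}\int K=\sqrt{r_-}$.
\end{proof}

The next lemma is a standard concavity argument. It covers both the pilot and the estimator in Proposition~\ref{prop:MLE}. Let $K_0\ge0$ be bounded and supported in $[-2,1]$. Let $P(u)=1$ or $P(u)=(1,u)^T$, and put $\tilde X_e:=P(u)\otimes X_e$. Define
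\begin{gather*}
\ell(\beta):=\sum_e\int K_0\big\{\beta^T\tilde X_e\,dN_e-C_e\exp(\beta^T\tilde X_e)\,ds\big\},\\
U:=\sum_e\int K_0\tilde X_e\,dM_e,\qquad H:=\int K_0\,PP^T\otimes J\,ds,\qquad\tilde\ell(\beta):=\ell(\beta)-\beta^TU .
\end{gather*}
Let $\beta^\circ$ be the coefficient vector of a polynomial that differs from $\theta_0$ by at most $\omega$ on the support of $K_0$.

\begin{lemma}\label{lem:lik}
For each $R\ge1$ there are constants $c,C>0$ with the following property. If $H\succeq(\nu/R)I$, $\int K_0\Gamma\,ds\le R\nu$ and $\varepsilon:=\omega+|U|/\nu\le c$, then $\ell$ and $\tilde\ell$ have unique maximizers $\hat\beta$ and $\tilde\beta$, and
\[
|\hat\beta-\beta^\circ|+|\tilde\beta-\beta^\circ|\le C\varepsilon,\qquad|\hat\beta-\tilde\beta-H^{-1}U|\le C\varepsilon|U|/\nu .
\]
\end{lemma}

\begin{proof}
Both functions are concave and have the same Hessian $-H(\beta)$. By \eqref{eq:pert}, $\|H(\beta)-H\|\le C\nu(\omega+|\beta-\beta^\circ|)$ as long as the last factor is small. Moreover,
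\[
|\nabla\tilde\ell(\beta^\circ)|=\Big|\sum_e\int K_0\tilde X_e\big(\lambda_e-C_e\exp(\beta^{\circ T}\tilde X_e)\big)ds\Big|\le C\nu\omega .
\]
So both gradients at $\beta^\circ$ have norm at most $c_1\nu\varepsilon$ for some constant $c_1$. We may assume $\varepsilon>0$. Consider the ball of radius $x=8Rc_1\varepsilon$ around $\beta^\circ$. For small $c$ we have $H(\beta)\succeq\nu I/(2R)$ on this ball. On its boundary each function exceeds its value at the center by at most $c_1\nu\varepsilon x-\nu x^2/(4R)<0$. Hence both maximizers exist, are unique and lie in the ball.

Subtracting the two score equations gives $U=\bar H(\hat\beta-\tilde\beta)$, where $\bar H$ is an average of $H(\beta)$ over a segment in the ball. Since $\|\bar H-H\|\le C\nu\varepsilon$, the last claim follows.
\end{proof}

We now identify the martingale that drives $Z_n$. Put
\[
G(s):=\frac{w\,V_0^{-1/2}A\check J^{-1}}{\sqrt{hR_K}},\qquad
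\gamma(s):=\frac{w^2}{hR_K\,r},\qquad
\sigma(s):=\big(\gamma I-G\check JG^T\big)^{1/2}.
\]
These processes are predictable and vanish up to time $t_0-h$. The square root exists by the definition of $r$. For a set $D$ of times we write $\gamma[D]:=\int_D\gamma\,ds$. The substitution in Lemma~\ref{lem:kernel} shows that $\gamma[[0,T]]\le1$, also in case of failure. Moreover,
\begin{equation}\label{eq:dom}
\sum_e\int_D|GX_e|^2\check\lambda_e\,ds\le k\gamma[D]\le k .
\end{equation}
The matrix $V_0^{-1/2}AS^{-1/2}$ has orthonormal rows, and $V_0=AS^{-1}A^T$. Therefore
\begin{equation}\label{eq:rG}
\frac{\lambda_{\min}(\check J)}{\|S\|}\le r\le\|\check J\|\,\|S^{-1}\|,\qquad
\|G\|\le\frac{w\,\|S\|^{1/2}\|\check J^{-1}\|}{\sqrt{hR_K}} .
\end{equation}

Given $\mathcal F_T$, the contribution of $\zeta$ to $Z_n$ is centered normal with covariance $R_K^{-1}V_0^{-1/2}\Delta V_0^{-1/2}=\int\sigma^2ds$. Let $\mathsf B$ be a $k$-dimensional Brownian motion that is independent of $\mathcal F_T$, and add it to the filtration. We may replace the contribution of $\zeta$ by $\int\sigma\,d\mathsf B$ without changing the joint law of $Z_n$ and the data. With $\xi_e:=(\theta_0-\check\theta)^TX_e$ we have $\sum_eGX_e\check\lambda_e\xi_e=G\check J(\theta_0-\check\theta)$. Hence \eqref{eq:est} becomes
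\begin{equation}\label{eq:Z}
Z_n=\sum_e\int GX_e\big\{dN_e-\check\lambda_e(1+\xi_e)\,ds\big\}+\int\sigma\,d\mathsf B .
\end{equation}
Let $x_n:=4\rho^{-1}\log\nu$, and take $\nu$ so large that $x_n\ge1$. Define the locally square integrable martingale
\begin{equation}\label{eq:W}
W_t:=\sum_e\int_0^ty_e\,dM_e+\int_0^t\sigma\,d\mathsf B,\qquad y_e:=GX_e\Ind(|X_e|\le x_n).
\end{equation}
For a constant $\bar u\ge2$ put
\[
\eta:=\sup_{-2\le u\le\bar u}|\check\theta-\theta_0|,\qquad\bar\Gamma:=\int_{t_0-2h}^{t_0+\bar uh}\Gamma\,ds .
\]

\begin{lemma}\label{lem:dec}
Outside an event of probability at most $\nu^{-2}$ the following holds. If the construction does not fail, $\tau\le\bar u$, $\eta\le\rho/6$ and $\bar\Gamma\le\nu^2$, then
\[
|Z_n-W_T|\le C(\eta^2+\nu^{-1})\,\bar\Gamma^{1/2}.
\]
\end{lemma}

\begin{proof}
Events with $|X_e|>x_n$ have total intensity at most $\nu^{-4}\Gamma$. Count them from time $t_0-2h$ until the integral of $\Gamma$ exceeds $\nu^2$. The count has expectation at most $\nu^{-2}$, and we exclude the event that it is positive. Since $\lambda_e=\check\lambda_e\exp(\xi_e)$, equations \eqref{eq:Z} and \eqref{eq:W} then give $Z_n-W_T=\sum_e\int GX_ef_e\check\lambda_e\,ds$, where
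\[
f_e:=\big(\exp(\xi_e)-1-\xi_e\big)\Ind(|X_e|\le x_n)-(1+\xi_e)\Ind(|X_e|>x_n).
\]
We have $|\xi_e|\le\eta|X_e|$ and $3\eta\le\rho/2$, so that
\[
\sum_ef_e^2\check\lambda_e\le\sum_e\lambda_e\exp(\rho|X_e|/2)\big\{\eta^4|X_e|^4+\Ind(|X_e|>x_n)\big\}\le C(\eta^4+\nu^{-2})\Gamma .
\]
The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:dom}.
\end{proof}

Call a time \emph{$R$-good} if \eqref{eq:good} holds there. By (B3) and (B4),
\[
p(R):=\limsup_n\,\sup_{s\in\mathcal U}\IP(s\text{ is not $R$-good})\to0\qquad(R\to\infty).
\]
Fix a probability density on a bounded interval of rescaled times. By Markov's inequality, the $R$-good times carry at least half of its mass with probability at least $1-2p(R)-o(1)$. This is the only way in which (B4) enters the next lemma.

\begin{lemma}\label{lem:tight}
Assume (B1)--(B4), and fix $\bar u\ge2$.
\begin{enumerate}
\item[(i)] We have $\eta=O_P(\nu^{-1/2})$ and $\bar\Gamma=O_P(\nu)$. With probability tending to one, $\check J\succeq l_nI/(2R)$ at all $R$-good times in $[-2,\bar u]$, for all $R\le\log\nu$.
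\item[(ii)] The probability of failure tends to zero. The quantities $\|S\|/l_n$, $l_n\|S^{-1}\|$, $m$, $1/m$, $\tau$, $\bar w$, $1/\bar w$ and $\hat\mu$ are $O_P(1)$.
\item[(iii)] If $D_n\subset[-1,\bar u]$ are random sets of rescaled times with Lebesgue measure $|D_n|\toP0$, then $\gamma[D_n]\toP0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bound on $\bar\Gamma$ follows from (B3). Apply Lemma~\ref{lem:lik} with $K_0=\Ind_{[-2,-1]}$, $P(u)=(1,u)^T$ and the tangent of $\theta_0$ at $t_0$. On $[-2,\bar u]$ the tangent differs from $\theta_0$ by $O(h^2)=O(\nu^{-1/2})$. Also $\IE|U|^2\le C\,\IE\bar\Gamma=O(\nu)$. The smallest eigenvalue of $\int_DPP^Tdu$ is bounded away from zero over all sets $D\subset[-2,-1]$ with $|D|\ge1/2$. Taking for $D$ the good times gives $\nu H^{-1}=O_P(1)$. So the pilot exists with probability tending to one, and $\eta=O_P(\nu^{-1/2})$. The last claim follows from \eqref{eq:pert}, because $\eta\log^2\nu\toP0$.

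(ii) The bounds on $S$ follow from (i) and \eqref{eq:pert}. By \eqref{eq:rG}, with probability tending to one,
\begin{equation}\label{eq:rbound}
r\le\Gamma\,\|S^{-1}\|\ \text{ on }[-1,\bar u],\qquad r\ge\frac{l_n}{2R\|S\|}\ \text{ at the $R$-good times in }[-1,\bar u].
\end{equation}
The first inequality gives $m=O_P(1)$. The second, used with the density $|u|K(u)/\kappa$ on $[-1,0]$, gives $1/m=O_P(1)$. If half of $[0,\bar u]$ is $R$-good, then $v(\bar u)^3\ge l_n\bar u^3/(16Rm^2\|S\|)$. Hence
\[
\limsup_n\IP(\tau>\bar u)\le2p(R)+\limsup_n\IP\big(16Rm^2\|S\|/l_n>\bar u^3\big).
\]
Let first $\bar u\to\infty$ and then $R\to\infty$. This shows that $\tau=O_P(1)$ and that failure has vanishing probability. Finally, $\kappa m\le\bar w\le(R_K\int_{-1}^\tau r\,du)^{1/2}$ by \eqref{eq:ident} and the Cauchy--Schwarz inequality, and $\hat\mu\le\max(1,\tau^2)$.

(iii) On $(-1,0]$ we have $\gamma\,ds\le C\,du$. On $(0,\tau]$ we have $\gamma\,ds\le Cv'\,du$. For every $x>0$ we therefore get
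\[
\gamma[D_n]\le C\Big(|D_n|+x+\frac{\bar u^2}{x^2m^2}\int_{D_n}r\,du\Big).
\]
For every $y>0$,
\[
\int_{D_n}\frac\Gamma{l_n}\,du\le y|D_n|+\int_{-1}^{\bar u}\frac\Gamma{l_n}\Ind(\Gamma>yl_n)\,du .
\]
By (B3) the left side is thus $o_P(1)$. By \eqref{eq:rbound} the same holds for $\int_{D_n}r\,du$. Now let $x\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The statements on failure and on orders of magnitude follow from Lemma~\ref{lem:tight}(ii). Since $\tau=O_P(1)$, it suffices to prove each convergence in probability below on the event $\{\tau\le\bar u\}$, for every fixed $\bar u$. Lemmas~\ref{lem:dec} and \ref{lem:tight}(i) give $Z_n-W_T\toP0$. It remains to check Rebolledo's conditions for $W$.

Let $D_n$ consist of the times in $[-1,\bar u]$ that are not $(\log\nu)$-good, together with the times $u>0$ at which $v(u)<1/\log\nu$. The first set has Lebesgue measure $o_P(1)$, and the second has $\gamma$-mass at most $C/\log\nu$. By Lemma~\ref{lem:tight}(iii), $\gamma[D_n]\toP0$. Outside $D_n$, \eqref{eq:rbound} and \eqref{eq:rG} give the uniform bounds
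\[
w=O_P(\log^2\nu),\qquad\|G\|=O_P(\nu^{-1/2}\log^3\nu),\qquad|y_e|=O_P(\nu^{-1/2}\log^4\nu).
\]
Where $y_e\ne0$, we have $|\lambda_e-\check\lambda_e|\le(\exp(\eta x_n)-1)\check\lambda_e$, and $\eta x_n\toP0$. By \eqref{eq:dom}, with probability tending to one,
\[
\sum_e\int|y_e|^2\Ind(|y_e|>\varepsilon)\lambda_e\,ds\le2k\gamma[D_n].
\]
This is the condition on the jumps. The predictable variation is
\[
\langle W\rangle_T=\gamma[[0,T]]\,I+\sum_e\int y_ey_e^T(\lambda_e-\check\lambda_e)\,ds-\sum_e\int GX_eX_e^TG^T\Ind(|X_e|>x_n)\check\lambda_e\,ds .
\]
We have $\gamma[[0,T]]\toP1$ by \eqref{eq:ident}, because $r>0$ at good times. The second term has norm at most $k(\exp(\eta x_n)-1)$. The third has norm at most $k\gamma[D_n]+\nu^{-2}\bar\Gamma\sup_{D_n^c}\|G\|^2$. Hence $\langle W\rangle_T\toP I$, and $Z_n\toD N(0,I_k)$.

(b) By \eqref{eq:ident}, we may subtract $uh\theta_0'(t_0)$ inside the integral that defines $\hat b_n$. The remaining Taylor error is at most $\frac12Lh^2u^2$, and $w\ge0$. This gives the bound. In the second case the Taylor error is $\frac12h^2u^2\theta_0''(t_0)+o(h^2)$, uniformly for bounded $u$. The claim follows because $\tau=O_P(1)$ and $h^2\hat\Omega_n^{-1/2}=O_P(1)$.

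(c) Take $\bar u=2$. By \eqref{eq:stable}, (B3) and \eqref{eq:pert}, we have $\int_{-2}^2\|\check J(u)-J(t_0)\|\,du=o_P(l_n)$. In particular $S=J(t_0)+o_P(l_n)$. Together with (B4), this shows that $V_0^{-1/2}V(u)V_0^{-1/2}\to I$ and $r(u)\to1$ in measure on $[-1,2]$, in probability. By \eqref{eq:rbound} and (B3), even $\int_{-1}^2|r-1|\,du\toP0$. It follows that
\[
m\toP1,\qquad\sup_{0\le u\le2}|v(u)-u|\toP0,\qquad\tau\toP1 .
\]
In the preceding proofs, values $\bar u>2$ were needed only to bound $\tau$. So (B3) and (B4) are now needed only on $[t_0-2h,t_0+2h]$.

Equation \eqref{eq:mom} gives $\int u^2w\,du\toP\int u^2K$. For $i=0$, the part $y>\varepsilon$ of \eqref{eq:mom} tends to $\int_\varepsilon^1K$. By the Cauchy--Schwarz inequality, the remaining part is at most $(\int_0^\varepsilon K^2)^{1/2}(\int_0^2r\,du)^{1/2}$. Hence $\bar w\toP1$, which proves the claims on $\hat\mu$ and $\hat\Omega_n$.

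Finally, $\sigma^2=\gamma\,(I-rV_0^{-1/2}VV_0^{-1/2})$. The bracket is bounded and tends to zero in measure. By Lemma~\ref{lem:tight}(iii), $\int\sigma^2ds\toP0$. So the contribution of $\zeta$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:MLE}]
Use Lemma~\ref{lem:lik} with $K_0=K$, $P=1$ and $\beta^\circ=\theta_0(t_0)$. We have $H/\nu=\Sigma_n+o_P(1)$ and $\Sigma_n=O_P(1)$. As $\Sigma_n$ is $\mathcal F_{t_0-h}$-measurable, $(\nu R_K)^{-1/2}\Sigma_n^{-1/2}U$ is the terminal value of a locally square integrable martingale. Its predictable variation tends to $I$ by the hypothesis for $i=2$. The compensator of the sum of its cubed jump sizes is at most
\[
C\nu^{-3/2}\|\Sigma_n^{-1}\|^{3/2}\int K\Gamma\,ds=O_P(\nu^{-1/2}).
\]
So Rebolledo's theorem applies. In particular $U=O_P(\sqrt\nu)$, and the lemma gives $\hat\theta_n(t_0)-\tilde\theta_n(t_0)=(\nu\Sigma_n)^{-1}U+o_P(\nu^{-1/2})$.
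\end{proof}

\section{Proof of Theorem~\ref{thm:BE}}\label{sec:proof2}

For a random vector $Z$ in $\IR^k$ let $\mathsf d(Z):=\sup_E|\IP(Z\in E)-\Phi(E)|$, where $E$ runs through the convex Borel sets. We use two classical facts, in which $C$ depends only on $k$. First, by \cite[Corollary 3.2]{BR}, every convex set $E$ satisfies
\begin{equation}\label{eq:tube}
\Phi\{z:\operatorname{dist}(z,\partial E)\le x\}\le Cx .
\end{equation}
Second, let $\zeta$ and $\zeta'$ be standard normal, with $Z,\zeta,\zeta'$ independent. By \cite[Lemma 2.11]{Goetze} and a rescaling, for $0<x\le1/2$,
\begin{equation}\label{eq:smooth}
\mathsf d(Z)\le C\sup_E\big|\IP(Z+x\zeta\in E)-\IP(\zeta'+x\zeta\in E)\big|+Cx .
\end{equation}

The next lemma adapts the self-bounding argument of Bolthausen \cite{Bolt}. The variance error is controlled at each instant, and for this reason it enters linearly.

\begin{lemma}\label{lem:BE}
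Let $W_t=\sum_e\int_0^ty_e\,dM_e+\int_0^t\sigma\,d\mathsf B$, $0\le t\le t_1$, with predictable integrands. Let $\gamma\ge0$ be predictable with $\int_0^{t_1}\gamma\,ds=1$. Suppose that, for constants $0<\varepsilon_2\le\varepsilon_1\le1/2$ and at all times,
\begin{equation}\label{eq:three}
|y_e|\le\varepsilon_1,\qquad\sum_e|y_e|^3\lambda_e\le\varepsilon_2\gamma,\qquad
\Big\|\sum_ey_ey_e^T\lambda_e+\sigma\sigma^T-\gamma I\Big\|\le\varepsilon_1\gamma .
\end{equation}
Then $\mathsf d(W_{t_1})\le C\big(\varepsilon_1+\varepsilon_2\log(1/\varepsilon_1)\big)$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
Write $\mathsf d=\mathsf d(W_{t_1})$. Fix $x\in[\varepsilon_1,1/2]$ and a convex set $E$ with nonempty boundary. Put
\[
F(z,t):=\IP(z+\sqrt t\,\zeta\in E),\qquad g(z,t):=\exp\big(-\operatorname{dist}(z,\partial E)^2/(8t)\big).
\]
Derivatives of the normal density integrate to zero. When we differentiate $F$ at $z$, we may therefore subtract $\Ind_E(z)$ from $\Ind_E$, and the difference vanishes within distance $\operatorname{dist}(z,\partial E)$ of $z$. This gives $\|\partial_z^iF(z,t)\|\le Ct^{-i/2}g(z,t)^2$ for $i=2,3$. Consequently
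\[
\|\partial_z^iF(z+y,t)\|\le Ct^{-i/2}g(z,t)\qquad(|y|\le\sqrt t,\ i=2,3).
\]
Let $t(s):=x^2+1-\int_0^s\gamma$, and let $s(t)$ be the first time at which $t(s)=t$. This is a stopping time. We apply It\^o's formula to $F(W_s,t(s))$ and expand the jump terms to third order. Since $F$ solves the heat equation, \eqref{eq:three} yields
\begin{equation}\label{eq:ito}
\big|\IE F(W_{t_1},x^2)-F(0,1+x^2)\big|\le C\int_{x^2}^{1+x^2}\Big(\frac{\varepsilon_1}t+\frac{\varepsilon_2}{t^{3/2}}\Big)\IE g(W_{s(t)},t)\,dt .
\end{equation}
Given the past at time $s(t)$, the increment $W_{t_1}-W_{s(t)}$ has second moment at most $2kt$. So its norm is at most $2\sqrt{kt}$ with conditional probability at least $1/2$. A tube around $\partial E$ is the difference of two nested convex sets. With \eqref{eq:tube} we obtain, for $y\ge0$,
\begin{align*}
\IP\big(\operatorname{dist}(W_{s(t)},\partial E)\le y\sqrt t\big)&\le2\,\IP\big(\operatorname{dist}(W_{t_1},\partial E)\le(y+2\sqrt k)\sqrt t\big)\\
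&\le C(1+y)\sqrt t+4\mathsf d .
\end{align*}
Integration against $(y/4)\exp(-y^2/8)\,dy$ gives $\IE g(W_{s(t)},t)\le C(\sqrt t+\mathsf d)$. We insert this into \eqref{eq:ito} and use \eqref{eq:smooth} to get
\[
\mathsf d\le C\big(x+\varepsilon_2\log(1/x)\big)+c_2\,\mathsf d\,\varepsilon_1/x
\]
with a constant $c_2\ge1$. Choose $x=2c_2\varepsilon_1$. If this exceeds $1/2$, the lemma is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BE}]
We may assume that $\nu$ is larger than any given constant. Put $\bar u:=2R^{4/3}$, and let $\mathcal A$ be the event on which \eqref{eq:good} holds throughout $[-2,\bar u]$.

\emph{The pilot.} Let $U_i=\sum_e\int z_e\,dM_e$ be a coordinate of the pilot score $U$ in Lemma~\ref{lem:lik}, so that $|z_e|\le2|X_e|$. For real $x$, the variable
\[
\exp\Big(xU_i-\sum_e\int\big(\exp(xz_e)-1-xz_e\big)\lambda_e\,ds\Big)
\]
is the terminal value of a nonnegative local martingale, and it has mean at most one. On $\mathcal A$ the subtracted term is at most $Cx^2\nu$ if $|x|\le\rho/2$. Taking $x=\pm\sqrt{\log\nu/\nu}$ gives $\IP(\mathcal A,\ |U|>C\sqrt{\nu\log\nu})\le C/\nu$. By Lemma~\ref{lem:lik} there is an event $\mathcal A'\subset\mathcal A$ with $\IP(\mathcal A')\ge1-\pi-C/\nu$ on which the pilot exists and $\eta\le C\sqrt{\log\nu/\nu}$.

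\emph{The weights.} On $\mathcal A'$, by \eqref{eq:pert}, the eigenvalues of $\check J$ and $S$ lie in $[l_n/(2R),Rl_n]$. By \eqref{eq:rG}, $1/(2R^2)\le r\le2R^2$ on $[-1,\bar u]$. Lemma~\ref{lem:kernel} shows that there is no failure, that $\tau\le(4R^4)^{1/3}\le\bar u$, that $w\le C$, and that $\int\gamma\,ds=1$. Then \eqref{eq:rG} gives
\[
\|G\|\le C\nu^{-1/2},\qquad\|G\|^2\,\Gamma\le C\gamma .
\]
Hence $|y_e|\le C\nu^{-1/2}\log\nu$ and $\sum_e|y_e|^3\lambda_e\le C\|G\|^3\Gamma\le C\nu^{-1/2}\gamma$. Moreover,
\[
\Big\|\sum_ey_ey_e^T\lambda_e-G\check JG^T\Big\|\le\|G\|^2\big(\|J-\check J\|+\nu^{-4}\Gamma\big)\le C\gamma\sqrt{\log\nu/\nu}.
\]
So on $\mathcal A'$ the martingale \eqref{eq:W} satisfies \eqref{eq:three} with $\varepsilon_1=C\nu^{-1/2}\log\nu$ and $\varepsilon_2=C\nu^{-1/2}$.

\emph{Conclusion.} We modify $W$ so that the hypotheses of Lemma~\ref{lem:BE} hold on the whole probability space. On the predictable set where one of the inequalities \eqref{eq:three} fails, replace all $y_e$ by $0$ and $\sigma$ by $\sqrt\gamma\,I$. On $(T,T+1]$ put $\gamma:=1-\int_0^T\gamma\,ds$, $y_e:=0$ and $\sigma:=\sqrt\gamma\,I$. The terminal value $W^*$ of the new martingale satisfies $\mathsf d(W^*)\le C\nu^{-1/2}\log\nu$, and $W^*=W_T$ almost surely on $\mathcal A'$.

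By Lemma~\ref{lem:dec}, we have $|Z_n-W^*|\le x:=C\nu^{-1/2}\log\nu$ with probability at least $1-\pi-C/\nu$. Compare a convex set with its outer and inner parallel sets at distance $x$, which are again convex. Then \eqref{eq:tube} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{sec:proof3}

(a) Since $d$ is positive and nonincreasing, there is an $\varepsilon\in(0,d_0/2]$ with $d(\delta)\ge2\varepsilon\delta^{-1/3}$ for all $\delta$. Use the interval $\hat\vartheta_n\pm z\hat\Omega_n^{1/2}$ with bandwidth $\varepsilon h$. The function $\theta_0$ is affine, so $\hat b_n=0$. By Theorem~\ref{thm:main} the procedure is exact, and its interval has length $O_P(\nu^{-1/2})$.

In $\mathcal N(\delta)$ we have $r=Y\exp(\check\theta)/S$, and $\check\theta\toP0$ uniformly on bounded intervals of rescaled time. On such intervals the ratio of the largest to the smallest value of $r$ is therefore at most $\delta^{-1}+o_P(1)$. By \eqref{eq:ratio}, $\tau\le2\delta^{-1/3}$ with probability tending to one. So the procedure has delay $d$.

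(b) The idea is that the network can almost shut down at any moment. Exactness then forces the conditional rejection probability to be insensitive to the slope of $\theta_0$ at every moment. Slopes chosen separately on short intervals can imitate a change of level.

Fix $a\in\IR$. Put $d_1:=\max(d_0,d(1))$. We may assume $d\ge d_1$. Let $\mathcal G_u$ be generated by the ordering of the pairs and by the events in the rescaled interval $(-d_0,u]$. For a bounded function $g$ on $[-d_0,d_1]$, let $Q_g$ be the law on $\mathcal G_{d_1}$ when $Y\equiv l_n$ and $\theta_0=g/\sqrt\nu$. We write $Q^b$ for the case $g(u)=a+bu$, and we use the same symbols for expectations.

Consider two Poisson processes with intensities $\lambda$ and $\lambda'$. Their likelihood ratio has second moment $\exp\int(\lambda'-\lambda)^2/\lambda$, and their total variation distance is at most $(\int(\sqrt\lambda-\sqrt{\lambda'})^2)^{1/2}$. Hence the sequences $Q_g$ are mutually contiguous, and
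\begin{equation}\label{eq:TV}
\limsup_n\|Q_g-Q_{g'}\|_{TV}\le\frac12\Big(\int(g-g')^2du\Big)^{1/2}.
\end{equation}

Say that the procedure \emph{rejects} if $a/\sqrt\nu\notin\mathcal C_n$. For the network with $Y\equiv l_n$, let $\varphi$ be the conditional probability, given $\mathcal G_{d_1}$, that the procedure stops by rescaled time $d_1$ and rejects. Only the auxiliary randomization is integrated out here, so $\varphi$ does not depend on $\theta_0$. Exactness gives $Q^b\varphi\to\alpha$ for all $b$. Put $\psi_u^b:=Q^b(\varphi\mid\mathcal G_u)$.

\emph{Step 1.} We show that, for all $b$, all $u\in[-d_0,d_1]$ and all bounded $g$,
\begin{equation}\label{eq:slope}
Q_g|\psi_u^b-\psi_u^0|\to0 .
\end{equation}
Fix $\delta$. Consider the network with $\theta_0=(a+b\,\cdot)/\sqrt\nu$ in which $Y=l_n$ up to rescaled time $u$ and $Y=\lceil\delta l_n\rceil$ afterwards. In this network let $\chi^b$ be the conditional probability, given $\mathcal G_u$, that the procedure stops by rescaled time $d(\delta)$ and rejects.

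Now let $E_n\in\mathcal G_u$, and let $Y$ drop at time $u$ only on the event $E_n$. This defines a sequence in $\mathcal N(\delta)$. Its rejection probability is
\[
Q^b\big(\psi_u^b\Ind_{E_n^c}+\chi^b\Ind_{E_n}\big)+o(1),
\]
where the $o(1)$ accounts for late stopping. By exactness this tends to $\alpha$, and so does $Q^b\psi_u^b$. Taking for $E_n$ the event $\{\chi^b>\psi_u^b\}$, and then its complement, we get $Q^b|\chi^b-\psi_u^b|\to0$. By contiguity the same holds under $Q_g$.

After the drop, the events of the active pairs are Poisson processes. The total variation bound gives, uniformly in the past,
\[
|\chi^b-\chi^0|\le\frac{|b|}2\Big(\delta\int_{-d(\delta)}^{d(\delta)}x^2dx\Big)^{1/2}+o(1).
\]
Therefore $\limsup_nQ_g|\psi_u^b-\psi_u^0|\le|b|\,(\delta\,d(\delta)^3)^{1/2}$. The left side does not depend on $\delta$, so \eqref{eq:slope} follows from the hypothesis on $d$.

\emph{Step 2.} Let $-d_0=u_0<\dots<u_j=d_1$, and let $g(u)=a+b_iu$ on $(u_i,u_{i+1}]$. The laws $Q_g$ are only auxiliary, so $g$ need not be smooth. Given $\mathcal G_{u_i}$, the events in $(u_i,u_{i+1}]$ have the same law under $Q_g$ and under $Q^{b_i}$. Together with \eqref{eq:slope} this gives
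\[
Q_g\psi^0_{u_{i+1}}=Q_g\psi^{b_i}_{u_{i+1}}+o(1)=Q_g\psi^{b_i}_{u_i}+o(1)=Q_g\psi^0_{u_i}+o(1).
\]
We have $\psi^0_{d_1}=\varphi$, and all laws agree on $\mathcal G_{-d_0}$. Summing over $i$ yields $Q_g\varphi=Q^0\varphi+o(1)\to\alpha$.

\emph{Step 3.} The partition and the $b_i$ can be chosen so that $\int g^2du$ is arbitrarily small. Indeed, take $b_i=0$ on a short interval around zero, and approximate $-a/u$ by a step function elsewhere. By \eqref{eq:TV}, the rejection probability tends to $\alpha$ also for $g\equiv0$. This is the first assertion.

In the same network, exactness gives $\IP(0\in\mathcal C_n)\to1-\alpha$. Hence $\mathcal C_n$ has length at least $|a|/\sqrt\nu$ with probability at least $1-2\alpha-o(1)$. Since $a$ is arbitrary, the length is not $O_P(\nu^{-1/2})$. \qed

\end{document}
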